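# A Short Proof of the Almost Sure Limit Theorem for Extreme Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an i.i.d. sequence whose linearly normalized maxima have a nondegenerate limit law, and fix $k \in \mathbb{N}$. Peng, Li and Nadarajah proved an almost sure version of the joint limit theorem for the $k$ largest observations, for positive weights $d_n$ satisfying three conditions of Hörmann. We give a short proof based on a symmetry argument and Hoeffding's inequality for independent summands, with no covariance or higher moment estimates. Writing $D_n = d_1 + \cdots + d_n$, the proof requires only $D_n \to \infty$ and $n d_n = o(D_n/(\log\log D_n)^2)$, both of which follow from those three conditions.

**AMS Classification.** Primary 60F15; Secondary 60G70.

**Keywords**: Almost sure limit theorem; Hoeffding's inequality; Order statistics.

## 1 Introduction

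An almost sure (a.s.) limit theorem recovers a limit distribution from a single sample path by averaging over time. The first results of this kind, due to Brosamler (1988), Schatte (1988) and Lacey and Philipp (1990), concern logarithmic averages for partial sums. To describe their analogue for extremes, let $X_1, X_2, \ldots$ be i.i.d. and write $M_n^{(1)} \geq \cdots \geq M_n^{(n)}$ for the ordered values of $X_1, \ldots, X_n$. Suppose that

$$P\left(M_n^{(1)} \leq a_n x + b_n\right) \to G(x), \quad x \in \mathbb{R}, \tag{1.1}$$

where $a_n > 0$, $b_n \in \mathbb{R}$ and $G$ is a nondegenerate distribution function. Put $u_n(x) = a_n x + b_n$. Fahrner and Stadtmüller (1998) and Cheng et al. (1998) showed that

$$\frac{1}{\log N} \sum_{n=1}^{N} \frac{1}{n} \mathbb{I}\{M_n^{(1)} \leq u_n(x)\} \to G(x) \quad a.s.$$

Berkes and Csáki (2001) placed this result in a general theory for functionals of independent variables, and Stadtmüller (2002) treated the $k$th largest observation.

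Hörmann (2006, 2007a, 2007b) found that $1/n$ can be replaced by much larger weights. Building on his work, Peng et al. (2009) proved the a.s. limit theorem for the vector $(M_n^{(1)}, \ldots, M_n^{(k)})$ with $k$ fixed. They assumed that $X_1$ has a continuous distribution and that the weights $d_n > 0$, with partial sums $D_n$, satisfy

$$\liminf_{n \to \infty} n d_n > 0, \tag{1.2}$$

$$n^\alpha d_n \text{ is nonincreasing for large } n, \text{ for some } \alpha \in (0,1), \tag{1.3}$$

$$n d_n = O\left(D_n/(\log D_n)^\rho\right) \text{ for some } \rho > 0. \tag{1.4}$$

The difficulty lies in small values of $\rho$, for which Chebyshev's inequality is too weak for the usual Borel–Cantelli argument. Their proof therefore bounds moments of all orders. It passes through six lemmas, the last two of which rest on Hörmann's papers. The central moment inequality requires an induction on the order of the moment, with a second induction, on the size of a variance bound, inside each step. Miao and Yang (2007, Lemma 2.5) write this argument out for partial sums. We know of no earlier proof of the full theorem that avoids it.

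In this note we take a more direct route. If the first $n/L$ observations are discarded, the $k$ largest values among $X_1, \ldots, X_n$ change with probability at most $k/L$. After this deletion, the weighted sum splits into two sums of independent bounded variables, to which Hoeffding's inequality applies. The deletion error decays like $1/L$, whereas the bounds on the summands grow only like $\log L$, so one choice of $L$ controls both. The argument needs only

$$D_n \to \infty \quad \text{and} \quad n d_n = o\left(D_n/(\log\log D_n)^2\right). \tag{1.5}$$

The first part of (1.5) follows from (1.2), and the second then follows from (1.4). Neither (1.3) nor continuity of the distribution of $X_1$ is used. Condition (1.5) also admits weights with $D_n = \exp\{\log n/(\log\log n)^3\}$ for large $n$, which violate (1.4) for every $\rho > 0$.

The ingredients have precedents. Discarding an initial segment of the sample is the standard way to bound covariances in this subject; see Berkes and Csáki (2001). Our Lemma 1 is a variant of Lemmas 1 and 3 of Peng et al. (2009), with symmetry replacing their beta integrals. Separating even and odd blocks is a classical device, and Hoeffding (1963) already treats $m$-dependent sums by such a splitting. The subsequence in our last step is the one used in Hörmann's method; see Miao and Yang (2007). Concentration inequalities have been applied to the a.s. central limit theorem with logarithmic weights; see Chazottes (2012, Section 5.4.6). For partial sums, weight conditions involving $\log\log D_n$ appear in Hörmann (2007b). We do not claim that (1.5) is optimal.

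It remains to recall the classical weak limit that occurs in the statements (Leadbetter et al., 1983, Chapters 2 and 5). Under (1.1), for fixed $k$,

$$V_n := a_n^{-1}\left(M_n^{(1)} - b_n, \ldots, M_n^{(k)} - b_n\right) \xrightarrow{w} (Z_1, \ldots, Z_k), \tag{1.6}$$

where $Z_j$ has the continuous distribution function

$$H_j(x) = G(x) \sum_{i=0}^{j-1} \frac{(-\log G(x))^i}{i!},$$

read as $0$ when $G(x) = 0$. Let $H$ be the joint distribution function of $(Z_1, \ldots, Z_k)$. Since its marginals are continuous, the distribution function of $V_n$ converges to $H$ at every point.

## 2 Main Results

The following theorem contains Theorem 1 of Peng et al. (2009). All proofs are given in Section 3.

**Theorem 1.** *Let $(X_n)$ be an i.i.d. sequence satisfying (1.1). Let the positive weights $(d_n)$ satisfy (1.5), as they do whenever (1.2)–(1.4) hold. Then, for fixed $k \in \mathbb{N}$ and real $x_1, \ldots, x_k$,*

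$$\frac{1}{D_N} \sum_{n=k}^{N} d_n \mathbb{I}\{M_n^{(1)} \leq u_n(x_1), \ldots, M_n^{(k)} \leq u_n(x_k)\} \to H(x_1, \ldots, x_k) \quad a.s.$$

The same argument yields their two corollaries.

**Corollary 1.** *With the hypotheses of Theorem 1, let $1 \leq k_1 < \cdots < k_l \leq k$ and $y_1, \ldots, y_l \in \mathbb{R}$. Then*

$$\frac{1}{D_N} \sum_{n=k_l}^{N} d_n \mathbb{I}\{M_n^{(k_1)} \leq u_n(y_1), \ldots, M_n^{(k_l)} \leq u_n(y_l)\} \to P(Z_{k_1} \leq y_1, \ldots, Z_{k_l} \leq y_l) \quad a.s.$$

**Corollary 2.** *With the hypotheses of Theorem 1, every bounded continuous $f : \mathbb{R} \to \mathbb{R}$ satisfies*

$$\frac{1}{D_N} \sum_{n=k}^{N} d_n f\left(\frac{M_n^{(k)} - b_n}{a_n}\right) \to \int_{-\infty}^{\infty} f(x)\, dH_k(x) \quad a.s.$$

## 3 Proofs

We use Theorem 2 of Hoeffding (1963) in the following form. If finitely many independent random variables $Y_i$ satisfy $0 \leq Y_i \leq w_i$, where the $w_i$ are constants with $\sum_i w_i^2 \leq v$ and $v > 0$, then

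$$P\left(\Big|\sum_i (Y_i - \mathbb{E}Y_i)\Big| > t\right) \leq 2e^{-2t^2/v}, \quad t > 0. \tag{3.1}$$

Let $f_n : \mathbb{R}^k \to [0,1]$, $n \geq 1$, be Borel functions. For Theorem 1, $f_n$ will be the indicator of $\prod_{j=1}^k (-\infty, u_n(x_j)]$. For $0 \leq m < n$, let $\xi_{m,n}$ be the value of $f_n$ at the $k$ largest of $X_{m+1}, \ldots, X_n$, listed in decreasing order. If $n - m < k$, put $\xi_{m,n} = 0$. Write

$$\xi_n = \xi_{0,n}, \qquad T_N = \sum_{n=1}^{N} d_n \xi_n, \qquad W_N = \max_{n \leq N} n d_n.$$

The first lemma measures the effect of discarding $m$ observations.

**Lemma 1.** *For $0 \leq m < n$, we have $P(\xi_{m,n} \neq \xi_n) \leq km/n$.*

**Proof.** If $n < k$, both variables vanish. Otherwise, rank $X_1, \ldots, X_n$, breaking ties uniformly at random. By symmetry, each observation is among the top $k$ with probability $k/n$. So, outside an event of probability at most $km/n$, the top $k$ all belong to $X_{m+1}, \ldots, X_n$, and then $\xi_{m,n} = \xi_n$. $\square$

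The second lemma is a tail bound valid for arbitrary positive weights.

**Lemma 2.** *For all integers $N \geq 1$, $L \geq 2$ and all $\varepsilon > 0$,*

$$P\left(|T_N - \mathbb{E}T_N| > 3\varepsilon D_N\right) \leq \frac{2k}{\varepsilon L} + 4\exp\left(-\frac{2\varepsilon^2 D_N}{W_N(1 + \log L)}\right). \tag{3.2}$$

**Proof.** Partition $\{1, \ldots, N\}$ into the blocks $B_i = \{n \leq N : L^i \leq n < L^{i+1}\}$, $i \geq 0$. Define $Y_i$ and $R$ by

$$Y_i = \sum_{n \in B_i} d_n \xi_{\lfloor n/L \rfloor, n}, \qquad T_N = R + \sum_{i \text{ even}} Y_i + \sum_{i \text{ odd}} Y_i.$$

Lemma 1 gives $\mathbb{E}|R| \leq kD_N/L$. Hence, by Markov's inequality,

$$P(|R - \mathbb{E}R| > \varepsilon D_N) \leq \frac{2k}{\varepsilon L}.$$

The variable $Y_i$ depends only on the $X_j$ with $L^{i-1} < j < L^{i+1}$. Thus the $Y_i$ with $i$ even are independent, and so are those with $i$ odd. Moreover,

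$$0 \leq Y_i \leq w_i := \sum_{n \in B_i} d_n \leq W_N \sum_{n \in B_i} \frac{1}{n} \leq W_N(1 + \log L).$$

Since $\sum_i w_i = D_N$, we may apply (3.1) to the even sum and to the odd sum with $v = D_N W_N (1 + \log L)$ and $t = \varepsilon D_N$. Adding the three probability bounds gives (3.2). $\square$

**Proof of Theorem 1.** Take the indicators $f_n$ specified above and put $h = H(x_1, \ldots, x_k)$. We must show that $T_N/D_N \to h$ a.s. By (1.6), $\mathbb{E}\xi_n \to h$. Since $D_N \to \infty$, it follows that $\mathbb{E}T_N/D_N \to h$.

The function $t/(\log\log t)^2$ is eventually increasing and tends to infinity, so (1.5) gives

$$W_N = o\left(D_N/(\log\log D_N)^2\right). \tag{3.3}$$

Let $N_r$ be the least $N$ with $D_N \geq e^{\sqrt{r}}$. Since $d_N/D_N \to 0$, we have $D_{N_r} \sim e^{\sqrt{r}}$, and (3.3) yields

$$\frac{D_{N_r}}{W_{N_r} (\log r)^2} \to \infty.$$

Fix $\varepsilon > 0$ and apply Lemma 2 with $N = N_r$ and $L = r^2$, $r \geq 2$. By the last display, the exponent in (3.2) is below $-2\log r$ for large $r$, so both terms on the right of (3.2) are $O(r^{-2})$. The Borel–Cantelli lemma, applied for each rational $\varepsilon > 0$, shows that $T_{N_r}/D_{N_r} \to h$ a.s.

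Finally, $T_N$ and $D_N$ are nondecreasing, so for $N_r \leq N \leq N_{r+1}$,

$$\frac{T_{N_r}}{D_{N_{r+1}}} \leq \frac{T_N}{D_N} \leq \frac{T_{N_{r+1}}}{D_{N_r}}.$$

Both bounds tend to $h$ a.s., because $D_{N_{r+1}}/D_{N_r} \to 1$. $\square$

**Proof of Corollaries 1 and 2.** The preceding proof shows that $T_N/D_N \to \lim_n \mathbb{E}\xi_n$ a.s. for any Borel functions $f_n : \mathbb{R}^k \to [0,1]$ for which this limit exists. For Corollary 1, take $f_n(z) = \prod_{i=1}^{l} \mathbb{I}\{z_{k_i} \leq u_n(y_i)\}$; the finitely many terms with $n < k$ do not affect the limit. For Corollary 2, reduce to $0 \leq f \leq 1$ by an affine transformation of $f$ and take $f_n(z) = f((z_k - b_n)/a_n)$. In both cases, (1.6) shows that $\mathbb{E}\xi_n$ converges to the stated limit. $\square$
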